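\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A replica-free proof of the learning curve\\ in sparse inverse Ising problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbara, Kabashima, Obuchi and Xu used the replica method and an ansatz on the estimator to compute the bias and error of pseudolikelihood learning, for a sparse Ising teacher with $N$ spins and $M=\alpha N$ samples. We prove their formulas throughout the paramagnetic phase on regular random and Erd\H{o}s--R\'enyi graphs, for a class of local cost functions that also contains interaction screening. The equations of state are the expectations of three elementary identities, and the ansatz follows from convexity. We also prove that the true couplings are overestimated, and that thresholding identifies the neighbors of a given spin exactly. The predicted range $\alpha>2$ needs a correction. The results hold above an explicit threshold, larger than $2$ for every non-isolated spin, below which the estimator does not exist.
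\end{abstract}

\section{Introduction}
The inverse Ising problem asks for the couplings of an Ising model, given samples from it. Since the likelihood is expensive to evaluate, one usually fits the couplings of one spin at a time. Pseudolikelihood (PL)~\cite{Besag} and interaction screening (IS)~\cite{IS} are the standard examples of such {\it local learning}.

When the number of samples is proportional to the number of spins, these estimators have an error of order one. Bachschmid-Romano and Opper~\cite{BO} computed it by the replica method for dense teachers. Abbara, Kabashima, Obuchi and Xu~\cite{AKOX} treated sparse teachers. They postulated that the estimator is a vector supported on the true neighbors plus a noise whose cavity field is Gaussian and independent of those neighbors. Meng, Obuchi and Kabashima~\cite{MOK} extended the calculation to $\ell_1$ penalties. These derivations are heuristic, and we know of no earlier proof of the formulas of~\cite{AKOX}.

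For logistic regression with Gaussian inputs, the analogous formulas and their threshold are due to Sur and Cand\`es~\cite{SC,CS}. Fields made of a non-Gaussian signal and a Gaussian noise appear in~\cite{ML,YLTL}. The closest rigorous result is that of Zhang, Louart, Tiomoko and Liao~\cite{ZLTL}. It assumes a Poincar\'e inequality for the data, a loss with bounded derivatives, and a strongly convex or $\ell_1$ penalty, so it does not cover unpenalized learning from spins.

The proof given here never computes a free energy. It needs no replicas, saddle points, Gaussian comparison theorem, interpolation or mixing estimate. We measure the effect of removing one sample, and then average the zero-gradient condition, its product with the noise, and the identity defining the inverse Hessian. This gives the three equations of state. The information needed about the teacher comes from one count of subgraphs.

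Several ingredients are borrowed. Removing a sample is the cavity method, in the form developed by El Karoui~\cite{EK}. Gaussianity over the training samples, with the test vector fixed, is also the viewpoint of~\cite{Louart,ZLTL}; we obtain it from a martingale. That the gradient conditions on the neighbors imply all the others was observed for trees in~\cite{AKOX}. The convex problem in sec.~\ref{range} is of the type used by Koriyama and Bellec~\cite{KB}. Our treatment of the teacher adapts the graphical expansion~\cite{ALR,BSXY} and the trace method~\cite{Tal} from the Sherrington--Kirkpatrick model. Appendix~\ref{flat} uses the splitting of the sphere in~\cite{RV}.

Section~\ref{form} describes the model and states the theorem. Section~\ref{details} proves it, and sec.~\ref{summary} discusses its scope. The appendices contain the estimates on the teacher, a bound on the data matrix, and the sign of the bias.

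\section{Formulation}\label{form}
\subsection{Inference framework}
The spins $s_0,\dots,s_{N-1}\in\{\pm1\}$ have a law proportional to $\exp(\sum_{i<j}J^*_{ij}s_is_j)$. We take $s_0$ as the center spin and write
\[
n=N-1,\qquad u=(s_0s_j)_{j=1}^n,\qquad J^*=(J^*_{0j})_{j=1}^n,\qquad C=\E\, uu^\top .
\]
From independent samples $u_1,\dots,u_M$ of $u$, the student computes
\[
\hat J=\argmin_{J\in\mathbb R^n}\sum_{\mu=1}^M\ell(u_\mu\cdot J).
\]
Greek subscripts label samples and Latin subscripts label coordinates.

We assume that $\ell$ is four times continuously differentiable, that $\ell''>0$ and $|\ell'''|+|\ell''''|=O(\ell'')$, and that $\ell(y)\to0$ exponentially as $y\to+\infty$. This covers $\ell^{\rm PL}(y)=-y+\log2\cosh y$ and $\ell^{\rm IS}(y)=e^{-y}$. By integration, $\ell$ is positive and decreasing, and
\begin{equation}\label{loss}
|\ell^{(k)}|=O(\ell)\quad(k\le4),\qquad \ell''(y+t)=e^{O(|t|)}\ell''(y).
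\end{equation}

\subsection{Teacher-student scenario}
The teachers are those of~\cite{AKOX}. The graph $\cG$ is either regular random (RR) of degree $\bar c\ge3$, in which case $d=\bar c-1$, or Erd\H{o}s--R\'enyi (ER) with edge probability $\bar c/N$, in which case $d=\bar c$. Its edges carry couplings $\pm K$ with independent fair signs. We assume only the paramagnetic condition
\[
d\theta^2<1,\qquad \theta=\tanh K>0 .
\]
Let $\Omega$ be the set of neighbors of the center and $c=|\Omega|$. In the ER case we condition on a fixed value of $c$. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Statement of the result}
Let $h_*$ be $K$ times a sum of $c$ independent signs of mean $\theta$, and let $z$ be an independent standard Gaussian. For $\chi>0$ define $\hat y(h)$ and $g(h)$ by
\[
\hat y+\chi\ell'(\hat y)=h,\qquad g(h)=\ell'(\hat y(h)).
\]
With $h=bh_*+\sqrt Q\,z$, the equations of state (EOS) of~\cite{AKOX} are
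\begin{equation}\label{eos}
\E[h_*g(h)]=0,\qquad \alpha\chi\,\E g'(h)=1,\qquad \alpha\chi^2\,\E g(h)^2=Q .
\end{equation}
We have rewritten the second one using $\E[zg(h)]=\sqrt Q\,\E g'(h)$. With $t_-=\max(-t,0)$, put
\[
1/\alpha_c=\min_b\E(bh_*+z)_-^2 .
\]
For $c=0$ the unknown $b$ and the first equation are omitted.

\begin{theorem}\label{main}
Let $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_c$, then \eqref{eos} has a unique solution with $Q,\chi>0$, and w.h.p.\ $\hat J$ exists and is unique. In probability,
\begin{gather*}
\max_j|\hat J_j-bJ_j^*|\to0,\qquad (\hat J-bJ^*)^\top C(\hat J-bJ^*)\to Q,\\
\|\hat J-J^*\|^2\to c(b-1)^2K^2+Q\,(1+\bar c\sinh^2K).
\end{gather*}
\item[(ii)] For $c\ge1$ this solution has $b>0$, and $b>1$ for PL and IS. Thresholding $|\hat J_j|$ at any fixed level in $(0,bK)$ therefore returns exactly $\Omega$ w.h.p.
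\item[(iii)] If $\alpha<\alpha_c$, then w.h.p.\ the cost has no minimizer.
\end{enumerate}
\end{theorem}

The function $\E(bh_*+z)_-^2$ equals $1/2$ at $b=0$, and its slope there is negative when $c\ge1$. Hence $\alpha_c>2$; for $(c,K)=(3,0.4)$ it is about $2.7$. By (iii), the range $\alpha>2$ stated in~\cite{AKOX} is too large.

\section{Details of the proof}\label{details}
We first record what is needed from the teacher. We then derive the EOS in the presence of a vanishing ridge penalty, and finally remove the penalty.

\subsection{Input from the direct problem}
Let $\E_0$ be the average under which the $u_j$, $j\in\Omega$, are independent signs with means $\tanh J_j^*$. Under $\E_0$, the field $J^*\cdot u$ has the law of $h_*$. The following lemma is proved in appendix~\ref{teacher}.

\begin{lemma}\label{direct}
W.h.p.\ the teacher has maximum degree $\Delta=o(\log N)$ and the following properties.
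\begin{enumerate}
\item[(a)] $\|C\|,\|C^{-1}\|\le N^{o(1)}$. For each fixed $p$, all vectors $v$ and all matrices $A$,
\[
\E|u\cdot v|^p\le N^{o(1)}\|v\|^p,\qquad \Var(u^\top Au)\le N^{o(1)}\|A\|_F^2 .
\]
\item[(b)] Let $\varphi$ be a function of $(u_j)_{j\in\Omega}$ with $|\varphi|\le1$. Then $|\E\varphi-\E_0\varphi|\le2N^{-1/4}$. If $\E_0[\varphi u_j]=0$ for all $j\in\Omega$, then $\|\E[\varphi u]\|\le N^{-1/4}$.
\item[(c)] $n^{-1}\Tr C^{-1}=1+\bar c\sinh^2K+o(1)$.
\end{enumerate}
\end{lemma}

Fix a sequence of such teachers, and from now on write $\alpha$ for $M/n$. Put $x_\mu=C^{-1/2}u_\mu$, so that $\E x_\mu x_\mu^\top=I$ and $\|x_\mu\|^2=N^{1+o(1)}$. The moment bounds in (a) hold for $x_\mu$ too. Let $\lambda=N^{-a}$, where $a>0$ is a sufficiently small constant, and let $w$ minimize
\[
\cH(w)=\sum_\mu\ell(x_\mu\cdot w)+\frac{\lambda n}{2}\|w\|^2 .
\]
Define
\begin{gather*}
f=\cH(w)/n,\qquad y_\mu=x_\mu\cdot w,\qquad G=\nabla^2\cH(w)^{-1},\\
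m=\E w,\qquad \sigma^2=\E\|w-m\|^2,\qquad \chi=\E\Tr G .
\end{gather*}
Then $f\le\alpha\ell(0)$, $\|w\|^2\le2f/\lambda$ and $\|G\|\le1/(\lambda n)$. A superscript $\mu$, as in $\cH^\mu,w^\mu,G^\mu$, refers to the system without sample $\mu$. The cavity field is $h_\mu=x_\mu\cdot w^\mu$.

Call an event negligible if its probability decays faster than every power of $N$. We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le\lambda^{-O(1)}Y$ outside a negligible event. All functions of the samples below are polynomially bounded, so such bounds with deterministic $Y$ pass to moments and conditional expectations. We write $X\approx Y$ if $\|X-Y\|_{L^2}\le\lambda^{-O(1)}N^{-\kappa}$ for some $\kappa>0$. The exponents in both notations do not depend on $a$. Thus, for small $a$, the error in each $\approx$ below is $o(\lambda)$.

The letter $A$ denotes a deterministic symmetric matrix with $\|A\|\lesssim1$, and
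\[
\chi_A=\E\Tr AG,\qquad q_A=\E(w-m)^\top A(w-m).
\]
The matrix Chernoff inequality~\cite{Tropp} states that $\Prob(\|\sum x_\mu x_\mu^\top\|\ge t)\le n(eM/t)^{t/R}$ if $\|x_\mu\|^2\le R$ and $t\ge eM$. Hence $\|\sum r_\mu x_\mu\|\lesssim\sqrt N\|r\|$ simultaneously for all $r\in\mathbb R^M$.

\subsection{Removing one sample}
We begin with a bound on the individual costs. For every $\varepsilon>0$, outside a negligible event,
\begin{equation}\label{cost}
\max_\mu\ell(y_\mu)\le\ell(1)+N^\varepsilon(f+\lambda)^2/\lambda .
\end{equation}
To see this, take $w'=w^\mu+(1-h_\mu)x_\mu/\|x_\mu\|^2$, for which $x_\mu\cdot w'=1$. Since $\cH(w)\le\cH(w')$ and $\cH^\mu(w)\ge\cH^\mu(w^\mu)$,
\[
\ell(y_\mu)\le\ell(1)+\cH^\mu(w')-\cH^\mu(w^\mu).
\]
We have $\cH^\mu(w^\mu)\le nf$. Independence and Lemma~\ref{direct}(a) give $h_\mu^2\le N^{\varepsilon/3}f/\lambda$ and $(x_\mu\cdot x_\nu)^2\le N^{1+\varepsilon/3}$ for $\nu\ne\mu$. So the other fields move by $o(1)$ between $w^\mu$ and $w'$. By Taylor's formula at the minimizer $w^\mu$ and \eqref{loss}, the increase of $\cH^\mu$ is at most $(1-h_\mu)^2N^{\varepsilon/2}(f+\lambda)$. This proves \eqref{cost}.

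The same bound holds with one sample removed. Thus the first four derivatives of $\ell$ are $O_*(1)$ at each $y_\nu$ and, for $\nu\neq\mu$, between $y_\nu$ and $x_\nu\cdot w^\mu$. In particular $\|\nabla^2\cH(w)\|\lesssim N$, so both $\chi$ and $1/\chi$ are $O_*(1)$. We define $\hat y$ and $g$ with this $\chi$. Then $\hat y$, $g$ and $g'=\ell''(\hat y)/(1+\chi\ell''(\hat y))$ have Lipschitz constants $O_*(1)$.

\begin{lemma}\label{one}
Let $\delta=w-w^\mu$. Then $\|\delta\|\lesssim N^{-1/2}$, and $v\cdot\delta\lesssim\|v\|/N$ whenever $v$ is a function of the other samples. For a deterministic unit vector $v$, each of
\[
v\cdot w,\qquad (w-m)^\top A(w-m),\qquad \Tr AG
\]
is within $O_*(N^{-1/2})$ of its mean. Moreover,
\begin{equation}\label{cavity}
\begin{gathered}
y_\mu\approx\hat y(h_\mu),\qquad \ell'(y_\mu)\approx g(h_\mu),\\
x_\mu^\top A\delta\approx-\chi_Ag(h_\mu),\qquad \ell''(y_\mu)\,x_\mu^\top AGx_\mu\approx\chi_Ag'(h_\mu).
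\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two zero-gradient conditions gives $\delta=-\ell'(y_\mu)\bar Gx_\mu$, where $\bar G^{-1}$ is the average of $\nabla^2\cH^\mu$ over the segment $[w^\mu,w]$. Hence $\|\delta\|\lesssim N^{-1/2}$ and $\sum_\nu(x_\nu\cdot\delta)^2\lesssim1$. By the resolvent identity,
\[
(\bar G-G^\mu)x_\mu=\bar G\sum_{\nu\ne\mu}r_\nu\,(x_\nu^\top G^\mu x_\mu)\,x_\nu,\qquad r_\nu\lesssim|x_\nu\cdot\delta| .
\]
Independence gives $x_\nu^\top G^\mu x_\mu\lesssim N^{-1/2}$, so the sum has norm $O_*(1)$. Therefore, in Euclidean norm,
\begin{equation}\label{update}
\delta=-\ell'(y_\mu)G^\mu x_\mu+O_*(1/N).
\end{equation}
The bound on $v\cdot\delta$ follows. In particular $x_\nu\cdot\delta\lesssim N^{-1/2}$ for $\nu\neq\mu$.

Each of the three statistics changes by $O_*(1/N)$ when sample $\mu$ is removed. For the first two this is now immediate. For the third, put $\tilde G=\nabla^2\cH^\mu(w)^{-1}$. It differs from $G$ by a rank-one matrix of norm $O_*(1/N)$. Also
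\[
D:=\tilde G^{-1}-(G^\mu)^{-1}=\sum_{\nu\ne\mu}\big[\ell'''(x_\nu\cdot w^\mu)\,x_\nu\cdot\delta+O_*(1/N)\big]x_\nu x_\nu^\top
\]
has norm $O_*(\sqrt N)$, so $\tilde G=G^\mu-G^\mu DG^\mu+O_*(N^{-2})$ in operator norm. Finally, $\Tr AG^\mu DG^\mu=v\cdot\delta+O_*(1/N)$, where
\[
v=\sum_{\nu\ne\mu}\ell'''(x_\nu\cdot w^\mu)\,(x_\nu^\top G^\mu AG^\mu x_\nu)\,x_\nu
\]
has norm $O_*(1)$ and does not involve $x_\mu$. Hence the Doob martingales of all three statistics have increments $O_*(1/N)$. Burkholder's inequality $\|\sum D_\mu\|_{L^p}^2=O_p(\sum\|D_\mu\|_{L^p}^2)$, valid for martingale differences and $p\ge2$~\cite{HH}, gives the concentration.

We have $\|AG^\mu\|_F\lesssim N^{-1/2}$ and $\|\tilde G-G^\mu\|\lesssim N^{-3/2}$. So Lemma~\ref{direct}(a) gives
\[
x_\mu^\top A\tilde Gx_\mu\approx x_\mu^\top AG^\mu x_\mu\approx\Tr AG^\mu\approx\chi_A .
\]
By \eqref{update}, $x_\mu^\top A\delta\approx-\chi_A\ell'(y_\mu)$. For $A=I$ this says $y_\mu+\chi\ell'(y_\mu)\approx h_\mu$, and the first three relations in \eqref{cavity} follow. The last follows from $Gx_\mu=\tilde Gx_\mu/(1+\ell''(y_\mu)x_\mu^\top\tilde Gx_\mu)$.
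\end{proof}

\subsection{The noise in the cavity field}
Let $x$ be a fresh sample. As a sum over spins, $x\cdot(w-m)$ has dependent terms. We write it instead as a sum over the training samples, where it is a martingale.

\begin{lemma}\label{gauss}
There is a coupling with a standard Gaussian $z$, independent of $x$, such that $\|x^\top A(w-m)-\sqrt{q_{A^2}}\,z\|_{L^2}\lesssim N^{-1/4}$. Moreover,
\begin{equation}\label{stein}
\E\big[g(x\cdot w)\,x^\top A(w-m)\big]\approx q_A\,\E g'(x\cdot m+\sigma z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_\mu$ be the Doob increments of $Aw$. By Lemma~\ref{one}, $\|\xi_\mu\|\lesssim N^{-1/2}$, and $v\cdot\xi_\mu\lesssim1/N$ if $v$ is a function of the earlier samples with $\|v\|\lesssim1$. Thus $\xi_\mu\cdot\xi_\nu\lesssim N^{-3/2}$ for $\mu\ne\nu$, and $V=\sum\xi_\mu\xi_\mu^\top$ satisfies $\|V\|_F^2\lesssim1/N$. Also
\[
\Tr V=\|A(w-m)\|^2-2\sum_\mu\xi_\mu\cdot\sum_{\nu<\mu}\xi_\nu=q_{A^2}+O_*(N^{-1/2}),
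\]
because the double sum is a martingale with increments $O_*(1/N)$. Given $x$, the variables $D_\mu=x\cdot\xi_\mu$ are martingale differences, and $\sum D_\mu^2=x^\top Vx$. By Lemma~\ref{direct}(a),
\[
D_\mu\lesssim N^{-1/2},\qquad \E\Big|\sum D_\mu^2-q_{A^2}\Big|\lesssim N^{-1/2}.
\]
Skorokhod's embedding~\cite[Theorem A.1]{HH} realizes the partial sums of the $D_\mu$ as the values of a Brownian motion $W$ at stopping times $\tau_1+\dots+\tau_\mu$. Here the $\tau_\mu-D_\mu^2$ are martingale differences and $\E\tau_\mu^2=O(\E D_\mu^4)$. Apply it given $x$, and then average over $x$:
\[
\E\Big(\sum D_\mu-W(q_{A^2})\Big)^2=\E\Big|\sum\tau_\mu-q_{A^2}\Big|\lesssim N^{-1/2}.
\]
This is the required coupling.

For \eqref{stein}, let $\Gamma'=g$ and apply the coupling to $I+tA$ with $0\le t\le1$:
\[
\E\,\Gamma\big(x\cdot w+t\,x^\top A(w-m)\big)=\E\,\Gamma(x\cdot m+\sqrt{v_t}\,z)+O_*(N^{-1/4}),
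\]
where $v_t=\sigma^2+2tq_A+t^2q_{A^2}$. The derivative of $\E\,\Gamma(x\cdot m+\sqrt v\,z)$ in $v$ is $\frac12\E g'(x\cdot m+\sqrt v\,z)$, which is $\frac12$-H\"older in $v$. Subtract the case $t=0$ and divide by $t$. This gives \eqref{stein} with error $O_*(\sqrt t+N^{-1/4}/t)$, and we take $t=N^{-1/8}$.
\end{proof}

The pair $(x_\mu,w^\mu)$ has the law of $(x,w^\mu)$, and $x^\top A\delta\lesssim N^{-1/2}$. So the lemma also holds with $(x_\mu,w^\mu)$ in place of $(x,w)$.

\subsection{Equations of state}
Define $b$ and $h=bh_*+\sigma z$ by
\begin{equation}\label{e1}
\lambda b\,\E h_*^2+\alpha\E[h_*g(h)]=0 .
\end{equation}
For $c\ge1$ the left side increases in $b$ with slope at least $\lambda\E h_*^2$, so $b$ is well defined and $b\lesssim1$. For $c=0$ put $b=0$.

\paragraph{The mean.}
Average the identity $\nabla\cH(w)=0$. Since $\|\E[Xx]\|\le\|X\|_{L^2}$ for every scalar $X$, Lemmas~\ref{one} and~\ref{gauss} give $\Phi(m)\approx0$, where
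\[
\Phi(v)=\lambda v+\alpha\E[g(x\cdot v+\sigma z)\,x].
\]
At $m_*=bC^{1/2}J^*$ we have $\Phi(m_*)=C^{-1/2}\E[\varphi u]$ with
\[
\varphi=\lambda b\,J^*\cdot u+\alpha\,\E_z\,g(b\,J^*\cdot u+\sigma z).
\]
Equation \eqref{e1} says that $\sum_{j\in\Omega}J_j^*\E_0[\varphi u_j]=0$. The terms of this sum are equal by symmetry, so each vanishes. Lemma~\ref{direct}(b) now gives $\Phi(m_*)\approx0$. As $g$ is increasing, $\|\Phi(m)-\Phi(m_*)\|\ge\lambda\|m-m_*\|$. Hence
\begin{equation}\label{mean}
m\approx bC^{1/2}J^* .
\end{equation}
This is the ansatz of~\cite{AKOX}. Together with Lemmas~\ref{direct}(b) and~\ref{gauss}, it gives a coupling in which $h_\mu\approx h$.

\paragraph{The susceptibility.}
Average the identity $\Tr A=\Tr(AG\,\nabla^2\cH(w))$. By \eqref{cavity},
\begin{equation}\label{e2}
n^{-1}\Tr A\approx\chi_A\,\big(\lambda+\alpha\E g'(h)\big).
\end{equation}

\paragraph{The variance.}
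Average the identity $(w-m)^\top A\nabla\cH(w)=0$, writing $w-m=(w^\mu-m)+\delta$ in the term of sample $\mu$. By \eqref{cavity} and \eqref{stein},
\begin{equation}\label{e3}
q_A\,\big(\lambda+\alpha\E g'(h)\big)\approx\alpha\chi_A\,\E g(h)^2 .
\end{equation}
Taking first $A=I$ and then a general $A$ in \eqref{e2} and \eqref{e3}, we find
\begin{equation}\label{e4}
\lambda\chi+\alpha\chi\,\E g'(h)\approx1,\qquad \alpha\chi^2\,\E g(h)^2\approx\sigma^2,\qquad q_A\approx\sigma^2\,n^{-1}\Tr A .
\end{equation}
Equation \eqref{e1} and the first two relations are the EOS with a vanishing ridge term. The last relation will give the error formula.

\subsection{Applicable range of the equations}\label{range}
Write $\hat y,g$ for $\hat y(h),g(h)$. Let $\mathcal K$ be the convex cone of pairs $(y^\circ,h^\circ)$ of square-integrable functions of $(h_*,z)$ such that
\[
h^\circ=b^\circ h_*+\sigma^\circ z,\qquad \sqrt\alpha\,\|y^\circ-h^\circ\|_{L^2}\le\sigma^\circ
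\]
for some constants $b^\circ,\sigma^\circ$. Take such a pair with $b^\circ,\sigma^\circ\lesssim1$. By \eqref{e1}, \eqref{e4} and $\E[zg]=\sigma\E g'$,
\[
\alpha\E[gh^\circ]+\lambda\E[hh^\circ]\approx\sigma\sigma^\circ/\chi,\qquad \alpha\E[g\hat y]+\lambda\E h^2\approx0 .
\]
Cauchy--Schwarz and \eqref{e4} give $\alpha|\E g(y^\circ-h^\circ)|\le\sigma\sigma^\circ/\chi+o(\lambda)$. Therefore $\alpha\E g(y^\circ-\hat y)+\lambda\E h(h^\circ-h)\ge-o(\lambda)$, and convexity yields
\begin{equation}\label{var}
\E f\approx\alpha\E\ell(\hat y)+\tfrac\lambda2\E h^2\le\alpha\E\ell(y^\circ)+\tfrac\lambda2\E(h^\circ)^2+o(\lambda).
\end{equation}
The first relation here comes from \eqref{cavity} and \eqref{mean}.

\paragraph{Below the threshold.}
Suppose $\alpha<\alpha_c$ in the limit. Then $\mathcal K$ contains $(\max(h^\circ,\eta),h^\circ)$ for some fixed $h^\circ=b^\circ h_*+z$ and $\eta>0$. Multiply this pair by a large constant times $\log N$. Then \eqref{var} gives $\E f=O(\lambda\log^2N)$. By Markov's inequality and \eqref{cost}, w.h.p.\ $\ell(y_\mu)\le\ell(1)+o(1)<\ell(0)$ for all $\mu$. So every $y_\mu$ is positive. The unpenalized cost is positive and tends to zero along the ray through $w$, so it has no minimizer. This proves (iii).

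\paragraph{Above the threshold.}
Suppose $\alpha>\alpha_c$ in the limit. The zero pair in \eqref{var} shows that $\E\ell(\hat y)$ is bounded. So is $\E\hat y_-$, because $\ell(y)\ge|\ell'(0)|y_-$. By \eqref{e4},
\begin{equation}\label{dist}
\alpha\E(h-\hat y)^2=\sigma^2+o(1).
\end{equation}
Assume that $r=|b|+\sigma\to\infty$ and $(b,\sigma)/r\to(b',\sigma')$ along a subsequence. Since $h_-\le|h-\hat y|+\hat y_-$ and $\hat y_-/r\to0$ in probability, Fatou's lemma gives $\alpha\E(b'h_*+\sigma'z)_-^2\le\sigma'^2$. If $\sigma'>0$, this contradicts $\alpha>\alpha_c$. If $\sigma'=0$, it is impossible because $h_*$ takes both signs.

Thus $b$ and $\sigma$ are bounded. So is $\chi$, since $\chi\to\infty$ would force $\hat y\to\infty$ pointwise, contrary to \eqref{dist}. Also $\E g'=O(\E\ell(\hat y))$ is bounded, so \eqref{e4} keeps $\chi$ away from zero. Every limit point of $(b,\sigma^2,\chi)$ therefore solves \eqref{eos}, and it has $Q>0$ because $g<0$.

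For an exact solution of \eqref{eos}, the inequality in \eqref{var} holds with $\lambda=0$ and no error. So $(\hat y,h)$ lies in $\mathcal K$ and minimizes $\E\ell(y^\circ)$ there. By strict convexity, two solutions have the same $\hat y$, and hence the same $g$, as functions of $(h_*,z)$. Subtracting their relations $h=\hat y+\chi g$ gives
\[
(b_1-b_2)h_*+(\sqrt{Q_1}-\sqrt{Q_2})z=(\chi_1-\chi_2)g .
\]
The right side tends to zero as $z\to\infty$, so the two solutions coincide. Consequently $(b,\sigma^2,\chi)$ converges to the unique solution of \eqref{eos}.

\subsection{Removing the penalty}
We remain above the threshold, so $M\ge2n$ for large $N$. Put $L=\lambda^{-1/15}$. Appendix~\ref{flat} proves the following.

\begin{lemma}\label{spread}
W.h.p.\ every unit vector $v$ satisfies $|u_\mu\cdot v|\ge L^{-6}$ for at least $N/L$ samples.
\end{lemma}

We have $y_\mu\approx\hat y$, and $\hat y$ has uniformly Gaussian tails. By Markov's inequality, w.h.p.\ all but $N/(2L)$ samples have $|y_\mu|\le(\log N)^{2/3}$. For these samples, \eqref{loss} gives $\ell''\ge N^{-o(1)}$ on $[y_\mu-1,y_\mu+1]$.

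The unpenalized cost has gradient $-\lambda nw$ at $w$, and $\|w\|=O(1)$ w.h.p. Move $w$ by a distance $1/L$ in any direction. By Lemma~\ref{spread}, at least $N/(2L)$ of the above fields move by at least $N^{-o(1)}L^{-7}$. All terms of the cost are convex, so it increases by at least
\[
N^{1-o(1)}L^{-15}-O(NL^{-16})>0 .
\]
Hence a minimizer exists and $\|C^{1/2}\hat J-w\|\le1/L$. It is unique because the samples span $\mathbb R^n$.

By \eqref{mean}, $\hat J-bJ^*$ differs from $C^{-1/2}(w-m)$ by a vector whose norm is w.h.p.\ at most a negative power of $N$. Lemma~\ref{one} shows that every coordinate of $C^{-1/2}(w-m)$ is $O_*(N^{-1/2})$, which gives the first limit in (i). The same lemma and \eqref{e4}, with $A=I$ and $A=C^{-1}$, give the second limit and
\[
\|\hat J-bJ^*\|^2=Q\,n^{-1}\Tr C^{-1}+o(1)
\]
in probability. Since $J^*\cdot(\hat J-bJ^*)\to0$, Lemma~\ref{direct}(c) gives the third limit. This proves (i). The inequalities on $b$ in (ii) are proved in appendix~\ref{bias}. \qed

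\section{Summary and discussion}\label{summary}
The learning curve of~\cite{AKOX} is exact on RR and ER graphs in the whole paramagnetic phase. The noise is Gaussian because the samples are independent. The mean estimate is supported on $\Omega$ because a strongly monotone equation has an approximate solution supported there.

The threshold $\alpha_c$ is the counterpart of the Cand\`es--Sur threshold~\cite{CS}, and we do not treat $\alpha=\alpha_c$. Like the false-positive calculation in~\cite{AKOX}, Theorem~\ref{main} concerns one center spin. On RR graphs it implies, by symmetry, exact recovery of all but $o(N)$ neighborhoods. We have not proved recovery at all $N$ centers simultaneously, where the centers on short cycles would need separate treatment. On ER graphs the estimator cannot succeed at all centers for any fixed $\alpha$. Indeed, taking $b=c^{-1/2}$ in the definition shows that $\alpha_c\to\infty$ as $c\to\infty$, so (iii) applies to centers of large degree.

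\appendix
\section{Computations for the teacher}\label{teacher}
We prove Lemma~\ref{direct}. The degree of the center equals $c$ with probability bounded below, so we may ignore the conditioning. The bound $\Delta=o(\log N)$ follows from the binomial tail, and it gives $e^{O(\Delta)}=N^{o(1)}$.

Every vector $v$ has a fraction at least $1/(\Delta+1)$ of its squared norm on some independent set of $\cG$. Given the other spins, the spins in this set are independent with variances at least $\cosh^{-2}(K\Delta)$. Hence $\Var(s\cdot v)\ge N^{-o(1)}\|v\|^2$. This bounds $\|C^{-1}\|$, and also $\|\Sigma^{-1}\|$ for $\Sigma=\E ss^\top$.

\subsection{Counting subgraphs}
Let $U$ be a fixed graph with $e=O(\log N)$ edges covering $v\le e+1$ vertices. Then
\begin{equation}\label{sub}
\Prob(U\subset\cG)=O\big((d/N)^e\big).
\end{equation}
This is clear for ER graphs. For RR graphs use the configuration model, which is simple with probability bounded below~\cite{Wormald}. It gives the bound $O(\bar c^{\,v}d^{2e-v}(\bar cN)^{-e})$, which implies \eqref{sub}. In both ensembles the expected number of $k$-cycles is $O(d^k)$, uniformly in $k$. In the configuration model it is $\frac{d^k}{2k}\prod_{j=0}^{k-1}\frac{\bar c(N-j)}{\bar cN-2j-1}$, and the factors with $j\ge1$ are at most one.

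Let $|U|$ be the number of edges of $U$ and $\beta(U)$ the dimension of its cycle space.

\begin{lemma}\label{count}
Fix $k,R,B$. Sum over subgraphs $U\subset\cG$ with $|U|\le R\log N$ and over $k$ marked vertices, not necessarily distinct, such that all marks lie in one component and every leaf is marked. The marked component may be a single vertex; no other vertex is isolated. Then
\[
\E\sum\theta^{2|U|}B^{\beta(U)}\le N^{1+o(1)} .
\]
The terms whose marked component contains a cycle contribute at most $N^{o(1)}$.
\end{lemma}

\begin{proof}
By \eqref{sub}, it suffices to sum $(\rho/N)^{|U|}B^{\beta(U)}$ over the complete graph, where $\rho=d\theta^2<1$. Grow a component from one vertex by adding paths. Each path starts at an old vertex, runs through new vertices, and stops at a leaf or at a vertex already seen. There are at most $k$ paths of the first kind and exactly $\beta$ of the second.

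Sum over endpoints, lengths and labels, using $\sum\rho^j<\infty$. A path of the first kind has total weight $O(\log N)$, and one of the second kind $O(N^{-1}\log^2N)$. So the components with a given $\beta$, including their marks, have total weight at most
\[
N(\log N)^{O(1)}\,O(N^{-1}\log^2N)^\beta .
\]
This gives both bounds for the marked component. An unmarked component has no leaves. It is either a cycle, with total weight at most $B\sum\rho^j$, or has $\beta\ge2$, with total weight $o(1)$. Summing over all sets of unmarked components costs a factor $e^{O(1)}$.
\end{proof}

\subsection{High-temperature expansion}
Put $t_e=\tanh J_e^*=\pm\theta$ and $t^F=\prod_{e\in F}t_e$. Let $\partial F$ be the set of vertices of odd degree in the edge set $F$. Expanding $\prod(1+t_{ij}s_is_j)$ gives
\[
\E\prod_{i\in S}s_i=Z_S/Z,\qquad Z_S=\sum_{\partial F=S}t^F,\qquad Z=Z_\emptyset .
\]
The monomials $t^F$ are orthogonal under the average $\E_\pm$ over the signs.

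Fix $\theta_+\in(\theta,1)$ with $d\theta_+^2<1$, and put $\eta^2=\theta/\theta_+$. The sum $\sum_\gamma\theta_+^{2|\gamma|}$ over cycles has bounded mean, so its exponential $\Xi$ is bounded in probability. Correlations of the ferromagnet with $t_e=\theta_+^2$ are at most one, and even subgraphs decompose into cycles. Hence, for every $S$,
\begin{equation}\label{tail}
\sum_{\partial F=S}\theta_+^{2|F|}\le\sum_{\partial F=\emptyset}\theta_+^{2|F|}\le\Xi,
\qquad\text{so}\qquad
\sum_{\partial F=S,\ |F|\ge j}\theta^{2|F|}\le\Xi\,\eta^{4j}.
\end{equation}

Next, $1/Z$ is bounded in probability. For fixed $r$, the cycles of length at most $r$ are w.h.p.\ vertex-disjoint, by \eqref{sub}. Their unions then contribute $Z^{(r)}=\prod_{|\gamma|\le r}(1+t^\gamma)$ to $Z$, and every other even subgraph contains a longer cycle. Thus
\[
\E_\pm\frac1{Z^{(r)}}=\prod_{|\gamma|\le r}\frac1{1-\theta^{2|\gamma|}}\le\Xi^{O(1)},\qquad
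\E_\pm(Z-Z^{(r)})^2\le\Xi\sum_{|\gamma|>r}\theta^{2|\gamma|}.
\]
The first bound does not depend on $r$. The second tends to zero in probability as $r\to\infty$, uniformly in $N$. The claim follows.

\subsection{Proof of (a)}
Let $\kappa_p(i_1,\dots,i_p)$ be the joint cumulant of $p\ge2$ spins. View it as a matrix by splitting its indices into two nonempty groups. We show that w.h.p.\ its operator norm is at most $N^{o(1)}$. This suffices, since $\kappa_2=\Sigma$, the moments of $s\cdot v$ are polynomials in its cumulants, and for symmetric $A$
\[
\Var(s^\top As)=2\Tr(A\Sigma)^2+\sum\kappa_4(i,j,k,l)A_{ij}A_{kl}.
\]
The sign $s_0$ in $u$ affects neither $|u\cdot v|$ nor $u^\top Au$.

The quantity $Z^p\kappa_p$ is a fixed linear combination of products of $p$ factors $Z_S$ with $S\subset\{i_1,\dots,i_p\}$. Regard it as a polynomial in free variables $t_e$. {\it Only monomials whose edges connect $i_1,\dots,i_p$ occur.} Indeed, if the $t_e$ vanish outside an edge set that does not connect these vertices, the spins split into independent groups and the cumulant is identically zero.

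By \eqref{tail} and Chebyshev's inequality, w.h.p.\ the part of $Z_S$ of degree $j$ has absolute value at most $N^p\eta^j$, for all $j$ and all $|S|\le p$. For large $R$, deleting the terms of total degree above $R\log N$ therefore changes each entry of $Z^p\kappa_p$ by at most $N^{-p}$. Let $T$ be the resulting matrix.

Expand $\Tr(TT^\top)^k$. Each term involves $kp$ indices, which we mark, and $2kp$ edge sets, whose union we call $U$. Consecutive factors share an index, so $U$ connects all the marks. A leaf of $U$ has degree one in some edge set, so it is marked. A term survives $\E_\pm$ only if each edge of $U$ occurs at least twice, and then it is $O(\theta^{2|U|})$. Given $U$ and its own boundary, each edge set has at most $2^{\beta(U)}$ choices. Lemma~\ref{count} now gives
\[
\E\Tr(TT^\top)^k\le N^{1+o(1)} .
\]
So $\|T\|\le N^{1/k}$ w.h.p.\ for every fixed $k$. As $1/Z$ is bounded in probability, a diagonal choice over $p$ and $k$ proves (a).

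\subsection{Proof of (b) and (c)}
Take any center $i$, with neighbors $\Omega_i$, $u_j=s_is_j$, and the corresponding $\E_0$. For $S\subset\Omega_i$ and a vertex $k$, let $Y_{iSk}=\sum t^F$. The sum is over edge sets $F$ avoiding $i$ such that $U=F\cup\{ij:j\in S\}$ has $\partial U=\{i\}\triangle\{k\}$. We have
\[
\varphi\prod_{j\in\Omega_i}(1+t_{ij}u_j)=\sum_S\E_0[\varphi u_S]\,u_S,\qquad u_S=\prod_{j\in S}u_j .
\]
Expanding the remaining edges gives the exact formula
\begin{equation}\label{local}
Z\,\E[\varphi\,s_is_k]=\sum_S\E_0[\varphi u_S]\,Y_{iSk}.
\end{equation}
Only even $|S|$ occur when $k=i$, and only odd $|S|$ otherwise. Put
\[
\varepsilon_i=Z^{-1}\sum_{|S|\ge2}\Big(\sum_kY_{iSk}^2\Big)^{1/2}.
\]
By \eqref{local}, $|\E\varphi|\le\varepsilon_i\|\varphi\|_\infty$ if $\E_0\varphi=0$. Likewise $\|\E[\varphi u]\|\le\varepsilon_i\|\varphi\|_\infty$ if $\E_0[\varphi u_j]=0$ for all $j\in\Omega_i$.

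When $|S|\ge2$, the component of $i$ in $U$ contains $k$. It also contains a cycle, since otherwise it would be a path with an endpoint at $i$. Apply the second bound of Lemma~\ref{count} with marks $i,k$, and use \eqref{tail} for $|U|>R\log N$. With Markov's inequality this gives, w.h.p.,
\[
\sum_i\varepsilon_i^2\le Z^{-2}\,2^\Delta\,\theta^{-2\Delta}N^{o(1)}\le N^{o(1)} .
\]
Hence $\varepsilon_i\le N^{-1/4}$ for all but $N^{1/2+o(1)}$ centers. The vertices are exchangeable, so this holds w.h.p.\ at $i=0$, proving (b).

For (c), use $1/(\Sigma^{-1})_{ii}=\min_v\E(1-v\cdot u)^2$. Let $\varphi=1-v\cdot u$ be the least-squares residual under $\E_0$, with $v$ supported on $\Omega_i$. Then $\E_0[\varphi u_j]=0$ for $j\in\Omega_i$. With $c_i=|\Omega_i|$,
\[
\E_0\varphi^2=1-\frac{c_i\theta^2}{c_i\theta^2+1-\theta^2}=\frac1{1+c_i\sinh^2K}.
\]
The true minimum is $\E\varphi^2-\|(\E uu^\top)^{-1/2}\E[\varphi u]\|^2$. So
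\[
(\Sigma^{-1})_{ii}=1+c_i\sinh^2K+O(N^{-1/4+o(1)})
\]
whenever $\varepsilon_i\le N^{-1/4}$. The other centers contribute $o(N)$ to the trace. The mean degree tends to $\bar c$, and $|\Tr\Sigma^{-1}-\Tr C^{-1}|\le\|\Sigma^{-1}\|$ by interlacing. This proves (c). \qed

\section{Absence of flat directions}\label{flat}
We prove Lemma~\ref{spread}. W.h.p.\ the matrix with rows $u_\mu$ has norm at most $N^{1/2+o(1)}$. Moving $v$ by at most $\zeta/L$ then changes at most $N/L$ of the numbers $u_\mu\cdot v$ by more than $\zeta$. So it suffices to cover the sphere by balls of radius $\zeta/L$, with $\zeta\ge L^{-6}$, whose centers satisfy $|u_\mu\cdot v|>2\zeta$ for at least $2N/L$ samples. Call a unit vector sparse if it has at most $\sqrt N$ nonzero coordinates.

For the vectors within $L^{-2}$ of a sparse one, take $\zeta=2/L$. They are covered by $\exp O(\sqrt N\log N)$ balls centered on the sphere. At each center, Lemma~\ref{direct}(a) and the Paley--Zygmund inequality give $\Prob(|u\cdot v|>2\zeta)\ge N^{-o(1)}$. By the Chernoff bound a center fails with probability at most $\exp(-N^{1-o(1)})$, and the union bound applies.

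For the remaining vectors take $\zeta=L^{-6}$, and cover them by at most $(3L^7)^n$ balls centered among them. Delete the $\lfloor\sqrt N\rfloor$ largest coordinates of a center $v$. What is left has norm at least $L^{-2}/2$ and entries at most $N^{-1/4}$. Some independent set of $\cG$ carries a part of it with norm at least $N^{-o(1)}L^{-2}$. Condition on the spins outside this part. The Berry--Esseen theorem gives
\[
\Prob(|u\cdot v|\le2\zeta)\le N^{o(1)}L^2(\zeta+N^{-1/4})\le N^{o(1)}L^{-4}.
\]
As $M\ge2n$, a center fails with probability at most
\[
2^M(N^{o(1)}L^{-4})^{M-2N/L}\le L^{-8n+o(n)} .
\]
The union bound applies again. \qed

\section{Sign of the bias}\label{bias}
Fix the solution of \eqref{eos} and put $\sigma=\sqrt Q$. The function $b'\mapsto\E[h_*g(b'h_*+\sigma z)]$ is increasing and vanishes at $b$. At $b'=0$ it equals $\E h_*\,\E g(\sigma z)<0$, so $b>0$. It remains to show that it is negative at $b'=1$ for PL and IS.

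Put $\psi(h)=e^h|g(h)|$. We claim that
\begin{equation}\label{psi}
\psi(h_1)>\psi(h_2)\qquad\text{if } h_1>h_2 \text{ and } h_1+h_2\le0 .
\end{equation}
For IS, $\psi=e^{-\chi|g|}$ is increasing. For PL, $p_i=|g(h_i)|$ solves $p_i(1+e^{2h_i+2\chi p_i})=2$. If \eqref{psi} fails, then $p_2\ge rp_1$ with $r=e^{h_1-h_2}>1$. Comparing the two equations gives, with $v=2\chi p_1$,
\[
r-1\le e^{h_1+h_2}(re^v-e^{rv}).
\]
But $re^v-e^{rv}<r-1$ by convexity, a contradiction.

A shift of the Gaussian gives $e^t\E|g(t+\sigma z)|=e^{Q/2}\E\psi(t-Q+\sigma z)$. By \eqref{psi}, the odd function $\psi(v-Q)-\psi(-v-Q)$ is positive for $v>0$. Its mean at $v=t+\sigma z$ is therefore positive for $t>0$, that is,
\[
e^{t}\,\E|g(t+\sigma z)|>e^{-t}\,\E|g(-t+\sigma z)| .
\]
Since $\Prob(h_*=t)=e^{2t}\Prob(h_*=-t)$, pairing $t$ with $-t$ gives $\E[h_*g(h_*+\sigma z)]<0$. Hence $b>1$. \qed

\end{document}
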